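# Bayesian Nets that Perform Well Can Need Triply-Exponentially Small Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Greiner, Grove and Schuurmans score a Bayesian net by its squared error over a distribution of queries. Their sample bound for learning the tables of a given structure excludes nets with extremely small probabilities. They conjectured that good performance never requires such nets, and that the sample bound holds without the exclusion. We refute the first conjecture and confirm the second, with matching bounds in each case.

With $N$ variables and $K$ table entries, entries no smaller than $\exp(-N^{O(K)})$ suffice for any fixed accuracy. For $4N\le K\le 2^{cN}$, with $c$ a small constant, we construct instances where the error can approach 0, yet is at least 0.99 unless some nonzero entry is below $\exp(-N^{\Omega(K)})$. This can be triply-exponentially small in $N$. Over the same range, the worst-case number of labeled queries needed to learn $\epsilon$-optimal tables with confidence $1-\delta$ is $\Theta((K\log N+\log(1/\delta))/\epsilon^2)$.

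## 1 INTRODUCTION

Replacing a tiny probability in a Bayesian net by a somewhat larger one barely changes the joint distribution. Analyses of likelihood-based learning use this fact to keep parameters away from zero. A net that answers conditional queries is less forgiving. A query may condition on a very unlikely event, and its answer then depends on ratios of tiny numbers.

Greiner, Grove and Schuurmans [GGS97] met this difficulty when they proposed choosing the conditional probability tables (CP-tables) of a net to minimize its average error on queries. Their Theorem 7 learns the $K$ entries of an $N$-variable structure from

$$O\!\left(\frac1{\epsilon^2}\Big[\log\frac1\delta+K\log\frac K\epsilon+NK\log\big(2+\kappa+\log\tfrac1\epsilon\big)\Big]\right)\tag{1}$$

labeled queries. It competes only with nets that give each conditioning event probability above $2^{-\kappa^N}$, for a chosen $\kappa>1$. In their footnote 6 they conjecture that the best performance never calls for extremely small entries, giving $o(1/2^{2^{2^N}})$ as an example. They also conjecture that their sample result holds without the restriction.

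To see what is at issue, suppose a diagnosis rests on a sequence of symptoms, each of which must outweigh the previous two together. The log-likelihood ratios then grow like Fibonacci numbers, so some entries are doubly-exponentially small. However, this example is fragile. A net may give up on every hundredth requirement and restart the growth there. It then has small average error, and its entries are bounded away from zero. A lower bound for average error needs growth that survives the loss of a constant fraction of the requirements, wherever they are.

We construct such growth at the fastest possible rate, a factor $N^{\Omega(1)}$ per table entry. Section 2 gives the definitions. Section 3 determines how small the entries may have to be, and shows that the restriction in [GGS97] can raise the best error from 0 to nearly 1, even when the structure is correct. Section 4 shows that these tiny entries do no statistical harm, and determines the worst-case sample complexity.

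**Related Results:** The closest work on magnitudes concerns threshold functions. Integer weights $n^{O(n)}$ suffice for a halfspace on $n$ Boolean variables [MTT61], and our upper bound adapts that argument. Håstad [Hås94] proved a matching lower bound; see also [AV97], and the extensions to polynomial thresholds [Pod09] and sparse inputs [LS14]. Those extremal bounds require the function to be represented exactly. At constant error, polynomial weights suffice under the uniform distribution [Ser07] and several others [DS09]. A special case of our construction shows that Håstad's bound persists at constant error under a suitable distribution (Corollary 9). We know of no earlier proof of this.

The construction borrows two ideas. The first is that a code whose graph has no short cycles offers many disjoint ways to recover a symbol [Gal63, RSDG16]. The second is the density argument behind the depth-robust graphs of Erdős, Graham and Szemerédi [EGS75]; see also [ABP18].

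On sample complexity, Dasgupta [Das97] treats log-likelihood, and Greiner et al. [GSSZ05] treat conditional likelihood with a lower bound on the entries. For classification from complete evidence, the relevant dimension is $O(K)$ [NSSS05]. Our upper bound is a direct application of the method of Goldberg and Jerrum [GJ95]. The new part is the lower bound, which shows that general queries cost an extra factor $\log N$, much as neural nets can have superlinear VC dimension [Maa94]. Its factor $1/\epsilon^2$ comes from non-convexity, as in [LBW98].

## 2 FRAMEWORK

A *structure* is a directed acyclic graph on $N\ge2$ variables, each with finitely many values and at least two. We write $K$ for its total number of CP-table entries. A *net* $B$ is a way of filling in these tables.

Let $p$ be the distribution of events. Let $sq$ be a distribution over queries $(\mathbf x;\mathbf y)$, which are pairs of assignments to disjoint sets of variables with $p(\mathbf y)>0$. The *label* of a query is $p(\mathbf x\mid\mathbf y)$. A net is *admissible* if $B(\mathbf y)>0$ for every query in the support of $sq$. For such a net, following [GGS97],

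$$\mathrm{err}(B)=\sum_{\mathbf x,\mathbf y}sq(\mathbf x;\mathbf y)\,[B(\mathbf x\mid\mathbf y)-p(\mathbf x\mid\mathbf y)]^2 .$$

Let $\mathrm{opt}$ be the infimum of $\mathrm{err}(B)$ over admissible nets with the given structure. A *classification query* asks about one fixed variable given the values of all the others. It is a special case of the Markov-blanket queries of [GGS97].

The *depth* of a net is the largest value of $\ln(1/\theta)$ over its nonzero entries $\theta$. Zero entries are free, so our lower bounds also cover nets that use them. A net is *positive* if it has no zero entries. Mixing each row of each table with a vanishing amount of the uniform distribution gives the following.

**Observation 1** *Every net $B$ is a limit of positive nets, whose answers converge to those of $B$ on all queries with $B(\mathbf y)>0$.* ∎

## 3 THE SMALLEST ENTRY OF AN ACCURATE NET

**Theorem 2** *For every net $B$ and $0<\epsilon\le1/2$, there is a positive net $B'$ with the same structure and depth at most $N^{O(K)}\ln(1/\epsilon)$, such that $|B'(\mathbf x\mid\mathbf y)-B(\mathbf x\mid\mathbf y)|\le\epsilon$ whenever $B(\mathbf y)>0$.*

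This preserves every answer. Our main result is that a far weaker goal can require just as much depth.

**Theorem 3** *For every $0<\eta<1$ there is $c>0$ such that the following holds for all large $N$ and all $K$ with $4N\le K\le2^{cN}$. There are a structure with at most $N$ binary variables and at most $K$ entries, and distributions $p$ and $sq$, such that $\mathrm{opt}=0$ but every admissible net of depth at most $N^{cK}$ has $\mathrm{err}(B)\ge1-\eta$.*

*With $1/16000$ in place of $1-\eta$, the same holds using only classification queries. For $K=4N$ the structure is then Naïve Bayes.*

Taking $K=\lfloor2^{cN}\rfloor$ forces a nonzero entry below $1/2^{2^{2^{cN}}}$.

Subsection 3.1 proves Theorem 2. Subsection 3.2 shows how to check many linear inequalities with one random query. Subsections 3.3 and 3.4 build a system of inequalities that forces rapid growth, and Subsection 3.5 completes the proof.

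### 3.1 THE UPPER BOUND

**Proof of Theorem 2:** By Observation 1 we may assume that $B$ is positive, at a cost of $\epsilon/2$. Write its entries as $e^{-u_1},\dots,e^{-u_K}$. Consider two kinds of linear form in $u$: the coordinates $u_i$, and $\ln(B(\mathbf v)/B(\mathbf v'))$ for each ordered pair of complete assignments. Each form has at most $2N$ nonzero coefficients, all $\pm1$.

Fix $\Lambda\ge1$. For each such form $f$, require

$$f(u')=f(u)\ \text{ if } 0\le f(u)\le\Lambda,\qquad f(u')\ge\Lambda\ \text{ if } f(u)>\Lambda .$$

The resulting polyhedron contains $u$ and lies in the nonnegative orthant, so it has a vertex $u'$. By Cramer's rule and Hadamard's inequality, $u'_i\le K\Lambda(2N)^{K/2}$ for all $i$.

Put $\zeta=e^{-\Lambda}$. Each $e^{-u'_i}$ is within $\zeta$ of $e^{-u_i}$, so each row of these new numbers sums to within $K\zeta$ of 1. Normalize the rows to obtain $B'$.

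Given $\mathbf y$, let $\mathbf v^*$ be its most probable completion under $B$. For each completion $\mathbf v$, the ratio $B(\mathbf v)/B(\mathbf v^*)$ is at most 1. Passing from $u$ to $u'$ changes this ratio by at most $\zeta$, and normalizing changes it by $O(NK\zeta)$. The answer $B(\mathbf x\mid\mathbf y)$ is a quotient of two sums of at most $2^K$ such ratios, with denominator at least 1. It therefore changes by $O(2^KNK\zeta)$, and some $\Lambda=O(K+\ln(1/\epsilon))$ suffices. ∎

### 3.2 FROM INEQUALITIES TO QUERIES

Suppose we are given some *address bits* and some *slots*. Each slot is a table of real *weights*, indexed by a subset of the address bits. A setting of all the address bits *exposes* one weight in each slot.

A *test* is written $\ell_0\succ\ell_1,\dots,\ell_k$. It consists of a setting of the address bits, together with linear forms $\ell_j$ in the exposed weights. The forms must have coefficients in $\{0,\pm1\}$ and pairwise disjoint supports. A weight vector $w$ *satisfies* the test if

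$$\ell_0(w)>\max\{1,|\ell_1(w)|,\dots,|\ell_k(w)|\},$$

and *violates* it otherwise.

We build a structure from these data. Its roots are the address bits and a class variable $C\in\{\pm1\}$. Slot $i$ has two features $F_i,F'_i\in\{\pm1\}$, whose parents are $C$ and the address bits that index the slot.

A test generates a random classification query as follows.

- Draw independent uniform signs $\sigma_0,\dots,\sigma_k$. Let $c_i\in\{0,\pm1\}$ be the coefficient of slot $i$ in $\sum_j\sigma_j\ell_j$.
- Let $\mathbf y$ give the address bits their setting. Let it set $(F_i,F_i')$ to $(+,+)$, $(-,-)$ or $(+,-)$ when $c_i$ is $1$, $-1$ or $0$, respectively.
- Ask for the probability that $C=\sigma_0$ given $\mathbf y$.

A positive net determines weights. For a feature $F$ and a setting $\mathbf a$ of its address parents, put

$$u_F(v)=\ln\frac{B(F=v\mid C=+,\mathbf a)}{B(F=v\mid C=-,\mathbf a)} .$$

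The weight of slot $i$ at $\mathbf a$ is

$$\tfrac12\big[u_{F_i}(+)-u_{F_i}(-)+u_{F'_i}(+)-u_{F'_i}(-)\big].\tag{2}$$

**Lemma 4** *If the weights of a positive net violate a test, then the net's mean answer to that test's queries is at most $3/4$.*

**Proof:** By (2), the log-odds of $C=+$ given $\mathbf y$ are $o+\sum_j\sigma_j\ell_j(w)$, where $o$ does not depend on the signs. Let $S(z)=1/(1+e^{-z})$. This function is increasing, with slope at most $1/4$.

Suppose $\ell_0(w)\le1$, and fix all signs but $\sigma_0$. For some $z$, the two answers sum to
$$S(z+\ell_0(w))+1-S(z-\ell_0(w))\le3/2 .$$

Otherwise, $\Delta=\ell_0(w)-|\ell_j(w)|\le0$ for some $j\ge1$. Fix all signs but $\sigma_0$ and $\sigma_j$. In two of the four remaining cases, $\sigma_j\ell_j(w)=-\sigma_0|\ell_j(w)|$. For some $z$, these two answers sum to $S(z+\Delta)+1-S(z-\Delta)\le1$. The other two sum to at most 2. ∎

The loss in Lemma 4 does not depend on $k$. A single false inequality among many is penalized in full.

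### 3.3 MULTIPLYING WITH UNIT COEFFICIENTS

We want a test to force one weight above a large multiple of another, although its coefficients lie in $\{0,\pm1\}$. The next lemma achieves this modulo linear equations that three tests can check.

**Lemma 5** *For all large $s$, there are an integer $r\ge s^{1/9}$ and $3s$ linear forms in $\alpha_1,\dots,\alpha_{4s}$, called checks, with these properties.*

*(a) The checks have 0/1 coefficients. They fall into three classes, and the checks within a class have disjoint supports.*

*(b) For each $v$ there is a form $M_v$ with coefficients in $\{0,\pm1\}$ such that, for all $\alpha$,*
$$|M_v(\alpha)-r\alpha_v|\le s\max_{\text{checks }f}|f(\alpha)| .$$

**Proof:** Let $t$ be the largest integer with $4\cdot19^{2t}\le s$. Start with three classes of $s$ check vertices. Add $4s$ variable vertices one at a time. Join each to one check from each class, choosing checks that currently have degree at most 8 and pairwise distance greater than $4t$.

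This choice is always possible. More than $s/2$ checks in each class have degree at most 8. A ball of radius $4t$ about a check contains at most $19^{2t}$ checks, so the earlier choices for the current variable exclude at most $s/2$.

The final graph has no cycle of length at most $4t$. Let each check be the sum of its adjacent variables. This gives (a).

Now take a word $i_1\cdots i_t$ over $\{1,2,3\}$ in which consecutive letters differ. Begin with the expression $\alpha_v$. In round $k$, replace each variable in the expression by minus the sum of the other variables in its check of class $i_k$. Each replacement changes the expression by plus or minus one check, and there are at most $8^t$ replacements. The result is $(-1)^t$ times the sum of the endpoints of the non-backtracking walks of length $2t$ from $v$ that follow the word.

Let $M_v$ be the sum of these results over all $r=3\cdot2^{t-1}$ words. Two distinct walks cannot share an endpoint, since their union would contain a cycle of length at most $4t$. So $M_v$ has coefficients in $\{0,\pm1\}$. The total number of replacements is at most $r8^t\le s$, which gives (b). Finally, $19^2<2^9$ gives $r\ge s^{1/9}$ for large $s$. ∎

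The common kernel of the checks has dimension at least $s$. We renumber the variables so that every choice of $\alpha_1,\dots,\alpha_s$ extends to a vector in this kernel.

### 3.4 A SYSTEM WHOSE GROWTH CANNOT BE INTERRUPTED

Fix a large $s$ and an integer $0\le n\le s$. There is one global weight $\nu$. The other weights are arranged in *pages* $b=0,\dots,2^n-1$. Each page has its own weights

$$\alpha_1,\dots,\alpha_{4s};\quad\beta_1,\dots,\beta_s;\quad\gamma_0,\dots,\gamma_s;\quad h;\quad h_{g,j}\ \ (g\in\{0,1\},\ 0\le j\le n).$$

We write $\gamma_0(b)$, and so on, when the page matters. The $\gamma_k$ will grow within a page, and $h$ will exceed them all. The $h_{g,j}$ are copies of $h$ for later pages to consult.

A page must consult earlier pages at every distance scale in one test, using only $O(n)$ address bits. For this we use the "one-third trick" of harmonic analysis. Give page $b$ two $n$-bit codes,

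$$\mathrm{code}_0(b)=b,\qquad \mathrm{code}_1(b)=(b+\lfloor2^n/3\rfloor)\bmod 2^n .$$

A *$(g,j)$-cell* is a set of $2^j$ pages whose $\mathrm{code}_g$ values agree outside the last $j$ bits.

**Lemma 6** *For pages $a<b$, the interval $[a,b]$ lies in a cell of size less than $8(b-a)$.*

**Proof:** Take the least $j$ with $2^j\ge4(b-a)$. If $j\ge n$, use the cell of all pages. Otherwise, note that $j\ge2$ and that the binary digits of $\lfloor2^n/3\rfloor$ alternate. Its residue modulo $2^j$ therefore lies between $2^j/4$ and $3\cdot2^j/4$. So the start of any $(0,j)$-cell is at least $2^j/4\ge b-a$ away from the start of any $(1,j)$-cell. The interval $(a,b]$ cannot contain starts of both kinds. ∎

The address consists of three $n$-bit registers $A^0,A^1,R$. Each weight name has one slot, indexed as follows.

- The slot of $\nu$ has no index.
- The slots of $\alpha_v,\beta_k,\gamma_k$ and $h$ are indexed by $A^0$, read as a page number.
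- The slot of $h_{g,j}$ is indexed by the first $n-j$ bits of $A^g$ followed by the last $j$ bits of $R$, read as the $\mathrm{code}_g$ of a page.

All tests at page $b$ set $A^0=\mathrm{code}_0(b)$ and $A^1=\mathrm{code}_1(b)$. Setting $R=\mathrm{code}_g(b)$ then exposes $h_{g,j}(b)$ for every $j$. A uniform $R$ exposes, for each $g$ and $j$, the weight $h_{g,j}(a)$ of a uniform page $a$ in the $(g,j)$-cell of $b$.

To draw a *random test*, choose a uniform page $b$ and a uniform one of the following 13 kinds. The level $k$ is uniform in $\{1,\dots,s\}$, and $R=0$ unless stated otherwise.

| Kind | Test at page $b$ |
|---|---|
| 1–3 | $\nu\succ$ the checks of one class, applied to $\alpha$ |
| 4 | $\alpha_k\succ\gamma_0,\dots,\gamma_{k-1}$ |
| 5 | $\beta_k\succ\alpha_k$ |
| 6 | $\gamma_k\succ\alpha_k+\beta_k$ |
| 7 | $\gamma_k\succ M_k(\alpha)$ |
| 8 | $h\succ\gamma_0,\dots,\gamma_s$ |
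| 9–12 | For one $g$ and one parity, with $R=\mathrm{code}_g(b)$: $\nu\succ$ all $h_{g,j}-h_{g,j-1}$ with $j$ of that parity, where $h_{g,-1}$ means $h$ |
| 13 | With $R$ uniform: $\gamma_0\succ\nu$ and all exposed $h_{g,j}(a)$ with $a<b$ |

**Lemma 7** *(a) Some $w^*$ has $\ell_0(w^*)>\sum_{j\ge1}|\ell_j(w^*)|$ in every test.*

*(b) Suppose $w$ violates the random test with probability at most $1/1000$. Then $w$ contains a sequence of at least $s2^n/4$ weights, all above 1, each at least $s^{1/10}$ times its predecessor.*

**Proof:** (a) Set $\nu=1$ and treat the pages in order. Within a page, choose
$$\gamma_0,\ \alpha_1,\beta_1,\gamma_1,\ \dots,\ \alpha_s,\beta_s,\gamma_s,\ h$$
in turn, each sufficiently large compared with all earlier choices. Extend $\alpha$ to the kernel of the checks, so that $M_k(\alpha)=r\alpha_k$. Set every $h_{g,j}$ equal to $h$.

(b) Call a page *good* if, for each kind, the tests of that kind at that page are violated with probability less than $1/16$. At a bad page the violation probability is at least $1/208$, so fewer than a quarter of the pages are bad.

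*Growth within a good page.* Kinds 1–3 and 8–12 involve no further randomness, so these tests are satisfied. Some test of kind 13 is satisfied too. Hence $\gamma_0>\nu>1$, and all checks are below $\nu$ in absolute value.

Put $\Gamma_k=\max(\gamma_0,\dots,\gamma_k)$. More than $3s/4$ levels $k$ satisfy all of kinds 4–7. At such a level $\beta_k>\alpha_k>\Gamma_{k-1}$. Kinds 6 and 7, with Lemma 5, then give

$$\gamma_k>2\Gamma_{k-1}\qquad\text{and}\qquad\gamma_k>r\Gamma_{k-1}-s\nu .$$

By the first inequality, $\Gamma_k\ge s\nu$ after $\lceil\log_2s\rceil$ such levels. At least $s/2$ such levels remain, and at each of them

$$\gamma_k>(r-1)\Gamma_{k-1}.\tag{3}$$

In particular $\Gamma_s\ge2(n+1)\nu$ and $\Gamma_s\ge2\gamma_0$. Kinds 8–12 now give

$$h_{g,j}>\Gamma_s-(n+1)\nu\ge\Gamma_s/2\ge\gamma_0\qquad\text{for all }g,j.\tag{4}$$

*Growth across pages.* Call page $a$ *dense* if every interval $[a,a']$ of pages is at least half good. A dense page is itself good.

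At least half of the pages are dense. To see this, scan the pages in order. On meeting a page that is not dense, skip an interval that starts there and is more than half bad. The skipped intervals are disjoint and cover all pages that are not dense. Their total length is at most twice the number of bad pages.

We claim that

$$\gamma_0(b)>\Gamma_s(a)/2\qquad\text{whenever $a$ is dense, $b$ is good and $a<b$.}\tag{5}$$

Fix $a$ and use induction on $b$. Every good page $a'$ in $[a,b)$ has $h_{g,j}(a')>\Gamma_s(a)/2$ for all $g,j$. For $a'=a$ this is (4). For $a'>a$ it follows from (4) and the induction hypothesis.

There are at least $(b-a)/2$ such pages. By Lemma 6, they form more than $1/16$ of some cell containing $b$. A test of kind 13 at $b$ therefore includes a weight $h_{g,j}(a')$ of one of them with probability above $1/16$. Since $b$ is good, one of these tests is satisfied. This proves (5).

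Finally, list the weights $\gamma_k$ obtained in (3), for all dense pages in order. There are at least $(s/2)(2^n/2)$ of them. By (3) and (5), each exceeds its predecessor by a factor of at least $(r-1)/2\ge s^{1/10}$. ∎

### 3.5 THE LOWER BOUND AND ITS CONSEQUENCES

**Proof of Theorem 3:** Apply Subsection 3.2 to these slots, and let $sq$ draw a random query from a random test. The structure has $12s+7n+11\le20s$ variables, each with at most $4\cdot2^n$ entries.

*Accurate nets exist.* Take $w^*$ from Lemma 7(a). Let $B^*_T$ have uniform roots. Let each feature agree with $C$ with probability $S(Tw^*_i/2)$, where $w^*_i$ is the exposed weight of its slot. The log-odds on a query are $T\sum_j\sigma_j\ell_j(w^*)$, which has sign $\sigma_0$. So all answers tend to 1 as $T\to\infty$.

Let $p$ be uniform on the variables other than $C$, and let it set $C$ to the value that is more probable under $B_1^*$, breaking ties arbitrarily. Then every label is 1, and $\mathrm{opt}=0$.

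*Shallow nets are inaccurate.* Let $B$ be admissible, with depth at most $D=s^{s2^n/50}$. For $T\ge16D$, form a positive net by replacing each zero entry with $e^{-T}$, and its complement with $1-e^{-T}$.

By (2), each weight of this net is half of a signed sum of eight logarithms. Each logarithm either equals $-T$ or has absolute value at most $D$. So the absolute value of each weight lies in $[0,4D]$ or in $[T/4,5T]$.

Suppose a sequence as in Lemma 7(b) existed. Since $s^{1/10}>20$, at most one of its terms could lie in the second range. But its last two terms are both at least $s^{(s2^n/4-2)/10}>4D$, a contradiction.

The random test is thus violated with probability above $1/1000$. By Lemma 4 and Jensen's inequality, a violated test has mean answer at most $3/4$ and mean squared error at least $1/16$. Letting $T\to\infty$ gives

$$\mathbb E_{sq}\,B(\mathbf x\mid\mathbf y)\le1-\frac1{4000},\qquad\mathrm{err}(B)\ge\frac1{16000}.\tag{6}$$

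*Amplification.* Take $m=\lceil4000\ln(2/\eta)\rceil$ disjoint copies, independent under $p$. Draw one query independently in each copy, and ask for the conjunction of their consequents given all their evidence. The labels are still 1, and $\mathrm{opt}$ is still 0. Any net answers with the product of its $m$ separate answers. By (6), an admissible net of depth at most $D$ has mean answer at most $\eta/2$. Since $(1-z)^2\ge1-2z$, its error is at least $1-\eta$.

*Parameters.* Put $s=\lfloor N/(20m)\rfloor$ and $n=\lfloor\log_2(K/(4N))\rfloor$. For small $c$ we have $n\le s$. There are at most $N$ variables and at most $K$ entries. Also $s2^n\ge K/(320m)$, so $D\ge N^{cK}$ for small $c$ and large $N$. For classification queries, take $m=1$. When $K=4N$ there are no address bits, and this structure is Naïve Bayes. ∎

The example in the footnote of [GGS97] has $N$ in its top exponent, where Theorem 3 has $cN$. That figure is also reached, with a smaller constant error, if the address variables may have $2^{20}$ values. Use one copy and take $n=20s$. Merge each block of 20 consecutive address bits into one root. Keep only the $h_{g,j}$ with $j$ divisible by 20, and let kinds 9–12 link consecutive ones.

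There are still $N\le20s$ variables, and the loss in (4) is $(s+1)\nu$. Lemma 6 loses a factor $2^{20}$, so we divide the violation thresholds $1/16$ and $1/1000$ by $2^{20}$. The rest of the proof is unchanged. Error below $2^{-20}/16000$ then requires depth above $s^{s2^N/50}$, and hence a nonzero entry that is $o(1/2^{2^{2^N}})$.

The restriction behind (1) is already costly on very sparse structures.

**Corollary 8** *For every $\eta>0$ there are arbitrarily large instances of in-degree one with the following properties. The distribution $p$ is positive and is represented by the structure, so error 0 is attained. Yet for each fixed $\kappa$ and all large enough instances, every net that gives all conditioning events probability above $2^{-\kappa^N}$ has error at least $1-4\eta$.*

**Proof:** Use the amplified construction with $n=0$. Let $p$ be the product of the nets $B_T^*$, with $T$ so large that all labels are at least $1-\eta$. This changes each squared error by at most $2\eta$. Give the existing queries total weight $1-\eta$. Spread the remaining weight over all queries about one variable given all the others.

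Every assignment to a node and its parent is now part of some conditioning event. So every entry of a net in the restricted class exceeds $2^{-\kappa^N}$, and its depth is below $\kappa^N=N^{o(N)}$. Its error is therefore at least $(1-\eta)(1-3\eta)\ge1-4\eta$. ∎

We also obtain an average-case form of Håstad's theorem.

**Corollary 9** *For arbitrarily large $d$, there are a halfspace on $\{\pm1\}^d$ and a distribution such that any integer-weight halfspace that disagrees with it with probability at most $1/4000$ has a weight of magnitude $d^{\Omega(d)}$.*

**Proof:** Take $n=0$, the halfspace $\mathrm{sign}\sum_iw_i^*(F_i+F_i')$, and the distribution of $\mathbf y$. Given an integer-weight halfspace, let $w_i$ be twice the sum of its weights on $F_i$ and $F_i'$. The proof of Lemma 4 applies with a step function in place of $S$, because $\ell_0(w)\le1$ now implies $\ell_0(w)\le0$. So $w$ violates the random test with probability at most $1/1000$, and Lemma 7(b) applies. ∎

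## 4 HOW MANY LABELED QUERIES ARE NEEDED?

Corollary 8 shows that the restriction in (1) cannot be removed by approximating every net with a restricted one. It can be removed by an argument that ignores magnitudes altogether. Below, a *learner* receives independent labeled queries from $sq$ and outputs a net with the given structure. It *succeeds* if this net is admissible and has error at most $\mathrm{opt}+\epsilon$.

**Theorem 10** *For every structure, $p$ and $sq$, a learner that outputs a positive net whose empirical error is within $\epsilon/2$ of the infimum succeeds with probability at least $1-\delta$, given*
$$O\!\left(\frac{K\log N+\log(1/\delta)}{\epsilon^2}\right)$$
*labeled queries.*

**Proof:** We use two published facts.

- Any $d\ge K$ real polynomials of degree at most $D$ in $K$ variables realize at most $(8eDd/K)^K$ sign vectors [War68, GJ95].
- For a class of $[0,1]$-valued functions of pseudo-dimension $d$, a sample of size $O((d+\log(1/\delta))/\epsilon^2)$ estimates all their means to within $\epsilon/4$, with probability at least $1-\delta$ [LLS01].

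Consider a query with label $z$. The squared error of a positive net on it exceeds a threshold $t$ exactly when
$$[B(\mathbf x,\mathbf y)-zB(\mathbf y)]^2-tB(\mathbf y)^2>0 .$$
The left side is a polynomial of degree at most $2N$ in the entries. So if the losses have pseudo-dimension $d\ge K$, then $2^d\le(16eNd/K)^K$, which gives $d=O(K\log N)$. Now apply the second fact and Observation 1. ∎

In the worst case, this bound is exact up to a constant.

**Theorem 11** *There is $c>0$ such that, for all large $N$ and $4N\le K\le2^{cN}$, there are a structure with at most $N$ binary variables and at most $K$ entries, and a distribution $p$, with the following property. For $\epsilon\le1/32$ and $\delta\le1/8$, any learner that succeeds with probability at least $1-\delta$ for every $sq$ needs*
$$\Omega\!\left(\frac{K\log N+\log(1/\delta)}{\epsilon^2}\right)$$
*labeled queries. This holds even if the learner knows $p$.*

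We first show that queries can read $\Omega(\log N)$ independent bits per entry. The bits are stored in the relative order of the entries.

**Lemma 12** *Let $L=2^k$ with $k\ge9$, and let $0\le n\le L$. There is a binary structure with $O(L)$ variables and $O(L2^n)$ entries, together with $d=2^nLk/4$ queries $(U_i=1;\mathbf y_i)$, such that every vector in $\{0,1\}^d$ is a limit of answer vectors. The variables $U_i$ need not be distinct, and none occurs in any $\mathbf y_j$.*

**Proof:** First let $n=0$. Take $L$ binary roots, called coins, indexed by $\{0,1\}^k$. Feed them to a circuit that computes the number of heads in binary, and the bitwise XOR of the indices of the heads. Make each gate a node, and give each output its own node.

A circuit of $O(L)$ gates of fan-in two suffices. For each block of $2^j$ indices with a common prefix, compute the number of heads and the XOR of their last $j$ index bits. This takes $O(j)$ gates, given the results for the two halves of the block; the new XOR bit is the parity of the count in the upper half. The total is $\sum_jO(j)L/2^j=O(L)$.

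Given an ordering $\pi(1),\dots,\pi(L)$ of the coins, give coin $\pi(i)$ odds $t^{-i}$ of heads. Condition on there being $r$ heads. As $t\to\infty$, the set of heads is $\{\pi(1),\dots,\pi(r)\}$ with probability tending to 1. The $k$ queries about the XOR outputs therefore read off $\pi(1)\oplus\cdots\oplus\pi(r)$.

These values for $r=1,\dots,L$ determine $\pi$. Hence $Lk$ queries have $L!$ distinct Boolean limit patterns. For $k\ge9$,
$$L!\ge(L/e)^L>2^{0.82Lk}>\sum_{i\le Lk/4}\binom{Lk}{i}.$$
By Sauer's lemma [Sau72], some $Lk/4$ of these queries realize all patterns.

For general $n$, add $n$ roots as parents of every coin, and include their values in the evidence. Each of their $2^n$ settings can use its own ordering. ∎

**Proof of Theorem 11:** Take two disjoint copies of this structure, the second one primed, and an isolated binary variable $Z$. Choose $n=\lfloor\log_2(K/(4N))\rfloor$, and let $L$ be the largest power of two below a sufficiently small constant times $N$. For small $c$ we have $n\le L$, the size bounds hold, and $d=\Omega(K\log N)$.

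Under $p$, let every $U_i$ and $U_i'$ equal $Z$, and let $Z$ and all remaining variables be independent and uniform. For $b\in\{0,1\}$, the query
$$q_{i,b}=(U_i=b,\ U'_i=b\ ;\ \mathbf y_i,\ \mathbf y'_i,\ Z=b)$$
has label 1.

Any net answers $q_{i,1}$ and $q_{i,0}$ with numbers of the form $P_{i,1}=uu'$ and $P_{i,0}=(1-u)(1-u')$. By Cauchy–Schwarz, $\sqrt{P_{i,0}}+\sqrt{P_{i,1}}\le1$. So the smaller answer is at most $1/4$. Moreover, with $z=\sqrt{P_{i,1}}$,

$$(1-P_{i,1})^2+(1-P_{i,0})^2\ge(1-z^2)^2+(1-(1-z)^2)^2=1+2z^2(1-z)^2\ge1.\tag{7}$$

Put $\xi=16\epsilon\le1/2$. For $\tau\in\{0,1\}^d$, let $sq_\tau$ give weight $(1+\xi)/(2d)$ to $q_{i,\tau_i}$ and weight $(1-\xi)/(2d)$ to $q_{i,1-\tau_i}$. By (7),

$$\mathrm{err}(B)\ge\frac{1-\xi}2+\frac\xi d\sum_i(1-P_{i,\tau_i})^2 .$$

By Lemma 12, $\mathrm{opt}=(1-\xi)/2$.

From the learner's net, guess each $\tau_i$ to be a value $b$ that maximizes $P_{i,b}$. Each wrong guess adds at least $9\xi/(16d)$ to the error. A successful net thus yields at most $d/8$ wrong guesses. Since $\delta\le1/8$, the expected fraction of wrong guesses is at most $1/4$.

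We finish with Assouad's method [Tsy09, Ch. 2]. Let $m$ be the sample size. Changing one coordinate of $\tau$ gives a Kullback–Leibler divergence between the samples of
$$\frac{m\xi}{d}\ln\frac{1+\xi}{1-\xi}\le\frac{3m\xi^2}d .$$
For uniform $\tau$, Pinsker's inequality shows that each guess is wrong with probability at least $\frac12\big(1-\sqrt{3m\xi^2/(2d)}\big)$. Hence $m\ge d/(6\xi^2)$.

The majority of the guesses also distinguishes $\tau=0^d$ from $\tau=1^d$, with each error probability at most $\delta$. The divergence between these two cases is at most $3m\xi^2$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-3m\xi^2}$, so $m\ge\ln(1/(4\delta))/(3\xi^2)$. The two bounds together prove the theorem. ∎

## 5 CONCLUSIONS

**Remaining Challenges:** Our lower bounds hold for worst-case structures with $K\le2^{cN}$. They do not cover nearly complete graphs, and they do not identify which structures are easy. For classification queries we obtain only a small constant error gap. The uniform net limits any such gap to $1/4$, and it is natural to ask whether depth $N^{\Omega(K)}$ can be needed to beat that value by a constant. Finally, Theorem 11 uses a structure that does not represent $p$, and it requires the learner to keep that structure. The rate may be better if either condition is dropped.

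**Contributions:** We have settled the two conjectures attached to Theorem 7 of [GGS97]. Nets with extremely small entries cannot be discarded, since they may be the only ones that answer more than a small fraction of the queries well. Keeping them is statistically harmless: the unrestricted class can be learned from asymptotically fewer queries than (1) requires for the restricted one. As Table 1 shows, the quantity $K\log N$ governs both questions.

| Question | [GGS97] | Upper bound (all structures) | Lower bound (some structure, $4N\le K\le2^{cN}$) |
|---|---|---|---|
| $\log\log(1/\text{smallest nonzero entry})$, at fixed accuracy | restricted to $O(N)$ for conditioning events | $O(K\log N)$ [Th 2] | $\Omega(K\log N)$ [Th 3] |
| Labeled queries | bound (1), restricted nets only | $O\big(\frac{K\log N+\log(1/\delta)}{\epsilon^2}\big)$ [Th 10] | the same order [Th 11] |

Table 1: Filling in the CP-tables of a given structure.
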